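\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{Sym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A four moment theorem for low-rank matrix recovery from designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Hermitian $n\times n$ matrices of low rank $r$, observed through $m$ rank-one measurements drawn independently from an exact complex projective design. We prove that for large $r$, and $m$ at least of order $rn$, every $4$-design behaves like the Gaussian matrix ensemble with the same second moments: their smallest conic singular values agree up to an arbitrarily small additive error. This holds on a class of cones, not necessarily convex, that contains every cone of matrices of rank at most $r$ and the cones that govern nuclear norm minimization. It also holds for $3$-designs with bounded fourth moments. Consequently, for large $r$, $(16+\eps)rn$ measurements suffice for uniform, stable and robust recovery. If moreover $r/n$ is small, noise robustness has a sharp transition at $6rn$ for every matrix of rank $r$. The comparison fails for stabilizer states, so four cannot be replaced by three. In place of a central limit theorem, the proof uses a regularity theorem that is valid for all $3$-designs.
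\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be an unknown matrix of approximately low rank in the space $\cH_n$ of Hermitian $n\times n$ matrices. Vectors $a_1,\ldots,a_m\in\C^n$ give access to $X$ through the measurement operator
\[
\cA\colon\cH_n\to\R^m,\qquad \cA(Z)=\big(\tr(a_ja_j^*Z)\big)_{j=1}^m .
\]
The data are $b=\cA(X)+e$ with $\|e\|_{\ell_2}\le\eta$, and the standard estimator is a solution $X^\#$ of
\begin{equation}\label{eq:nnm}
\min_{Z\in\cH_n}\|Z\|_*\quad\text{subject to}\quad\|\cA(Z)-b\|_{\ell_2}\le\eta .
\end{equation}
Gross, Krahmer and Kueng \cite{GKK} proposed to reduce the randomness in this scheme by drawing the vectors from a design.

\begin{definition}
Unit vectors $w_1,\ldots,w_N\in\C^n$ with probabilities $p_1,\ldots,p_N$ form a $t$-design if
\[
\sum_{i=1}^Np_i(w_iw_i^*)^{\otimes t}=\binom{n+t-1}{t}^{-1}P_{\sym^t},
\]
where $P_{\sym^t}$ is the orthogonal projection onto the symmetric tensors. A vector $a$ is drawn from the design if $a=(n(n+1))^{1/4}w_i$ with probability $p_i$.
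\end{definition}

Throughout, $a,a_1,\ldots,a_m$ are drawn independently from a design. Some $2$-designs require order $n^2$ measurements already at rank one \cite{GKK}. For $4$-designs, $O(rn\log n)$ measurements recover all matrices of rank $r$ \cite{KRT,KKRT}, and Huang and Li \cite{HL} recently removed the logarithm. Gilles \cite{Gilles} showed that $O(r^3n\log n)$ measurements from any $3$-design suffice, extending a result on Clifford orbits \cite{KZG1}. The upper bounds just listed rest on the small ball method, which can identify the order of the sampling rate but loses constant factors.

Far more is known when the measurement matrices are Gaussian. Recovery then has a sharp phase transition, located by a Gaussian width \cite{Gordon,CRPW,ALMT}. Our aim is to decide whether a design of fixed order reproduces this finer picture, for all signals and for uniform recovery. For large rank we show that every $4$-design does, and that some $3$-designs do not. Thus $3$-designs and $4$-designs, whose guarantees run in parallel in \cite{Gilles}, are separated once constants are taken into account.

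\section{Main results}

Write $f_Z=a^*Za$. For a $2$-design,
\[
\E f_Yf_Z=\langle Y,Z\rangle_+:=\tr(YZ)+\tr(Y)\tr(Z).
\]
Let $\|\cdot\|_+$ be the associated norm. Let $\gamma(Z)=\tr(GZ)+g\tr(Z)$, where $G$ is standard Gaussian in $(\cH_n,\|\cdot\|_F)$, $g$ is standard normal, and $G,g,a$ are independent. Then $\gamma$ is a standard Gaussian functional for $\langle\cdot,\cdot\rangle_+$. We compare $\cA$ with the operator $\cG\colon\cH_n\to\R^m$ whose rows are independent copies of $\gamma$.

A cone is a subset of $\cH_n$ that contains a nonzero element and is invariant under positive scaling. For a cone $\cD$ and a linear map $\cB\colon\cH_n\to\R^m$, the smallest conic singular value and the width are
\[
\sigma(\cB,\cD)=\inf_{Z\in\cD,\ \|Z\|_+=1}\frac{\|\cB(Z)\|_{\ell_2}}{\sqrt m},\qquad
\omega(\cD)=\E\sup_{Z\in\cD,\ \|Z\|_+=1}\gamma(Z).
\]

\begin{definition}
A cone $\cD$ has order $r$ if every $Z\in\cD$ satisfies $\|Z\|_*\le\sqrt r\|Z\|_F$ and has a decomposition $Z=Y+P-Q$ with the following properties.
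\begin{enumerate}
\item[(a)] $\operatorname{rank}Y\le r$, $P,Q\succeq0$ and $\tr P+\tr Q\le\sqrt r\|Z\|_F$.
\item[(b)] $Y+P'-Q'\in\cD$ whenever $P',Q'\succeq0$ have the same traces as $P,Q$ and their ranges lie in those of $P,Q$, respectively.
\end{enumerate}
\end{definition}

Every cone of matrices of rank at most $r$ has order $r$. In particular, every cone has order $n$. The descent cones of the nuclear norm at rank $r$ and the cones in the rank null space property have order $O(r)$; see Section \ref{sec:cor}.

Put $\cK_r=\{Z\in\cH_n:\|Z\|_+\le1,\ \|Z\|_*\le\sqrt r\}$. We consider $3$-designs such that
\begin{equation}\label{eq:M}
\E f_Z^4\le K\qquad\text{for all }Z\in\cK_r .
\end{equation}
Every $4$-design satisfies \eqref{eq:M} with $K=24$ for all $r$, by \eqref{eq:mom} below.

\begin{theorem}\label{th:main}
For $\eps\in(0,1)$ and $K\ge3$ there is $r_0=r_0(\eps,K)$ with the following property. Let $r_0\le r\le n$ and $m\ge\eps rn$, and draw the vectors from a $3$-design satisfying \eqref{eq:M}. Then every cone $\cD$ of order $r$ satisfies
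\[
\big|\E\,\sigma(\cA,\cD)^2-\E\,\sigma(\cG,\cD)^2\big|\le\eps .
\]
Moreover, $\sigma(\cA,\cD)^2$ and $\sigma(\cG,\cD)^2$ have variance at most $K/m$. Each falls below its mean by more than $s>0$ with probability at most $\exp(-s^2m/(2K))$.
\end{theorem}

Let us compare this with earlier universality results. Oymak and Tropp \cite{OT} treat restricted singular values of matrices with independent entries. Abbasi, Salehi and Hassibi \cite{ASH} study convex programs with dependent subexponential measurements, and apply their result to rank-one measurements built from vectors with independent entries. Montanari and Saeed \cite{MS} assume that the one-dimensional marginals over the feasible set are asymptotically normal. A $4$-design has no independent entries, and its definition prescribes just four moments of $f_Z$. None of these hypotheses is therefore available. In addition, $m$ may be much smaller than the dimension $n^2$.

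Theorem \ref{th:main} transfers Gordon's bound and the Gaussian phase transition to designs.

\begin{corollary}\label{cor:gordon}
Under the assumptions of Theorem \ref{th:main}, with a larger $r_0(\eps,K)$ and some $c=c(\eps,K)>0$, the following holds.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-cm}$, we have $\sigma(\cA,\cD)\ge1-\omega(\cD)/\sqrt m-\eps$.
\item[(ii)] If $\cD$ is closed and convex and $m\le\omega(\cD)^2-\eps rn$, then $\sigma(\cA,\cD)\le\eps$ with probability at least $1-\eps$.
\end{enumerate}
\end{corollary}

For $Z\in\cH_n$, let $Z_r$ be the part of a spectral decomposition that belongs to $r$ eigenvalues of largest modulus, and let $Z_c=Z-Z_r$.

\begin{corollary}\label{cor:nnm}
For $\eps,\rho\in(0,1)$ and $K\ge3$ there are $r_0,c>0$ such that the following holds for all integers $r_0\le r\le n$ and every $3$-design satisfying \eqref{eq:M}.
\begin{enumerate}
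\item[(i)] Let $m\ge4(1+\eps)(1+\rho^{-1})^2rn$. With probability at least $1-e^{-cm}$, simultaneously for all $X\in\cH_n$, every solution of \eqref{eq:nnm} obeys
\[
\|X-X^\#\|_F\le\frac{2(1+\rho)^2}{(1-\rho)\sqrt r}\|X_c\|_*+\frac{8(3+\rho)}{(1-\rho)\eps}\cdot\frac{\eta}{\sqrt m}.
\]
\item[(ii)] Fix any $X$ of rank $r$ and let $m\ge6(1+\eps)rn$. With probability at least $1-e^{-cm}$, all $X'$ with $\|X'\|_*\le\|X\|_*$ obey
\[
\|\cA(X'-X)\|_{\ell_2}\ge\tfrac{\eps}{4}\sqrt m\,\|X'-X\|_F .
\]
In particular, $\|X-X^\#\|_F\le8\eta/(\eps\sqrt m)$.
\item[(iii)] Fix any $X$ of rank $r\le cn$ and let $\eps rn\le m\le6(1-\eps)rn$. With probability at least $1-\eps$, there is $X'\ne X$ with $\tr X'=\tr X$, $\|X'\|_*\le\|X\|_*$ and
\[
\|\cA(X'-X)\|_{\ell_2}\le\eps\sqrt m\,\|X'-X\|_F .
\]
\end{enumerate}
\end{corollary}

As $\rho\to1$ and $\eps\to0$, the rate in (i) tends to $16rn$. The constants $16$ and $6$ are those known for Gaussian matrices; compare \cite{OH,CRPW}. We do not claim that $16$ is optimal. Theorem \ref{th:main} applies to the nonconvex cone behind (i) whatever its true Gaussian value is. Part (iii) asserts a loss of robustness, not a failure of noiseless recovery. If $X$ is a quantum state, then so is the matrix $X'$ in (iii).

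The fourth moment assumption cannot be dropped. The stabilizer states in dimension $n=2^k$ form a $3$-design \cite{Webb,Zhu}, and they deviate from the Gaussian ensemble in both directions.

\begin{theorem}\label{th:stab}
Fix $\eps\in(0,1)$ and draw the vectors uniformly from the stabilizer states. Let $r,n\to\infty$ through powers of two.
\begin{enumerate}
\item[(i)] Suppose $r/n\to0$. There are $\alpha=\alpha(\eps)>0$ and closed convex cones $\cD$ of order $9r$ such that, for $m=\lfloor\alpha rn\rfloor$, we have $\sigma(\cA,\cD)\to0$ in probability and $\liminf\E\,\sigma(\cG,\cD)\ge1-\eps$.
\item[(ii)] Suppose $r^2/n\to0$ and $m\ge(2+\eps)rn$. There is an $r$-dimensional subspace $U$ such that, with probability tending to one, every $X\succeq0$ with range in $U$ is the only positive semidefinite preimage of $\cA(X)$. In contrast, for $m\le(6-\eps)rn$ and any fixed $X\succeq0$ of rank $r$, the vector $\cG(X)$ has a second positive semidefinite preimage with probability tending to one.
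\end{enumerate}
\end{theorem}

Our substitute for a central limit theorem needs no fourth moments. It divides $\cK_r$ into $e^{o(rn)}$ cells. Within each cell, all non-Gaussian behaviour is carried by a single matrix.

\begin{theorem}\label{th:reg}
For $L\ge1$ and $\delta,\zeta>0$ there is $r_0$ with the following property. For $r_0\le r\le n$ and every $3$-design, there are a set $\mathcal M\subseteq\cK_r$ with $|\mathcal M|\le e^{\delta rn}$ and a partition $(\mathcal C_M)_{M\in\mathcal M}$ of $\cK_r$ such that
\begin{equation}\label{eq:orth}
|\langle Z-M,M\rangle_+|\le\zeta\|M\|_+\qquad\text{for all }Z\in\mathcal C_M,
\end{equation}
and, for all $k$, all $Z_1,\ldots,Z_k\in\mathcal C_M$ and all $\theta\in\R^k$ with $\|\theta\|_{\ell_1}\le L$,
\begin{equation}\label{eq:char}
\Big|\E\exp\Big(i\sum_l\theta_lf_{Z_l}\Big)-\E\exp\Big(i\sum_l\theta_l\big(f_M+\gamma(Z_l-M)\big)\Big)\Big|\le\zeta .
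\end{equation}
\end{theorem}

A related idea is the conditional Gaussian equivalence of \cite{Wen}, which retains a low-dimensional non-Gaussian component of a random feature model. Here that component is not known in advance and varies from cell to cell.

\begin{remark}
Condition \eqref{eq:M} covers explicit ensembles. Let $n=2^k$, and let $z$ be the $k$-fold tensor power of the qubit state with Bloch vector $(1,1,1)/\sqrt3$. The Clifford orbit of $z$ is a $3$-design that satisfies \eqref{eq:M} with $K=54$ for all $r\le(3/2)^k$; see Appendix \ref{app:cliff}. Our results do not cover approximate designs or bounded rank, and in particular not phase retrieval.
\end{remark}

\section{Proofs}

We first prove Theorem \ref{th:reg}. Theorem \ref{th:main} then follows by a Lindeberg exchange, in the manner of \cite{OT,MS}, carried out on each cell separately. The main new ingredients are Lemmas \ref{lem:third} and \ref{lem:entropy}. As in \cite{Gilles}, the point is that third moments control a quantity that seems to call for fourth moments.

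Several standard devices enter as well. The random low-rank approximants come from Maurey's empirical method. Counting them by relative entropy is a PAC-Bayesian argument, as in \cite{Oliveira}. The partition is built by the iteration behind weak regularity lemmas \cite{FK,TTV}.

We fix some notation. Let $\mu=\sqrt{(n+1)/n}$, $Z^\circ=Z-\frac{\tr Z}{n}I$ and $\Xi=(aa^*)^\circ=aa^*-\mu I$. In this section $a_l$ denotes a coordinate of $a$ until the end of the proof of Lemma \ref{lem:third}. For a $t$-design,
\begin{equation}\label{eq:mom}
\E\,a_{i_1}\cdots a_{i_t}\bar a_{j_1}\cdots\bar a_{j_t}=c_t\sum_{\pi\in S_t}\prod_{l=1}^t\delta_{i_lj_{\pi(l)}},\qquad c_t=\frac{(n(n+1))^{t/2}}{n(n+1)\cdots(n+t-1)} .
\end{equation}
Here $c_1=\mu$, $c_2=1$, $c_3\le1/\mu$ and $c_4\le1$. In particular, $\Xi$ is centered and isotropic in the traceless Hermitian matrices. Hence $\E f_Z\Xi=Z^\circ$, and Bessel's inequality gives
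\begin{equation}\label{eq:bessel}
\|\E\,h\,\Xi\|_F\le\|h\|_{L_2}\qquad\text{for every complex function }h=h(a).
\end{equation}

\subsection{Proof of Theorem \ref{th:reg}}

Let $\psi$ be a circular complex Gaussian vector with covariance $B$, independent of $a$. In an eigenbasis of $B$, with eigenvalues $\lambda_k$, Wick's formula gives
\begin{equation}\label{eq:wick}
\E\,|\tr(Q(\psi\psi^*-B))|^2=\sum_{k,l}\lambda_k\lambda_l|Q_{kl}|^2\qquad\text{for all }Q\in\C^{n\times n}.
\end{equation}

\begin{lemma}\label{lem:third}
Let $a$ be drawn from a $3$-design, and let $h=h(a)$ satisfy $\E h=0$ and $|h|\le2$. Then
\[
\E_\psi\big\|\E_a[h\,f_{\psi\psi^*-B}\,\Xi]\big\|_F^2\le32\,\|B\|_\infty\tr B .
\]
\end{lemma}

\begin{proof}
We work in an eigenbasis of $B$; formula \eqref{eq:mom} holds in every orthonormal basis. Put
\[
\Theta_l=(a_l\,aa^*-\mu^{-1}ae_l^*)^\circ .
\]
For traceless complex matrices $T_1,\ldots,T_n$ we have $\sum_l\tr(T_l\Theta_l)=u-\mu^{-1}\sum_pv_pa_p$, where
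\[
u=\sum_{l,q,p}(T_l)_{qp}\,a_la_p\bar a_q,\qquad v_p=\sum_l(T_l)_{lp}.
\]
Expand $\E|u|^2$ by \eqref{eq:mom}. Two of the six pairings are each bounded by $\sum_l\|T_l\|_F^2$. One equals $\|v\|_{\ell_2}^2$, and the other three vanish because $\tr T_l=0$. Moreover,
\[
\E\,u\,\overline{\textstyle\sum_pv_pa_p}=\|v\|_{\ell_2}^2,\qquad \E\big|\textstyle\sum_pv_pa_p\big|^2=\mu\|v\|_{\ell_2}^2 .
\]
Therefore
\[
\E\Big|\sum_l\tr(T_l\Theta_l)\Big|^2\le2c_3\sum_l\|T_l\|_F^2+(c_3-\mu^{-1})\|v\|_{\ell_2}^2\le2\sum_l\|T_l\|_F^2 .
\]
By duality, $\sum_l\|\E\,h'\Theta_l\|_F^2\le2\|h'\|_{L_2}^2$ for every function $h'$ of $a$.

Let $F=\E\,haa^*=\E\,h\Xi$, so that $\|F\|_F\le2$ by \eqref{eq:bessel}. We have
\[
\E\,h\bar a_ka_l\Xi=\E\,h\bar a_k\Theta_l+\mu^{-1}(Fe_ke_l^*)^\circ .
\]
By \eqref{eq:wick}, the quantity to be estimated equals
\[
\sum_{k,l}\lambda_k\lambda_l\|\E\,h\bar a_ka_l\Xi\|_F^2\le4\|B\|_\infty\sum_k\lambda_k\|h\bar a_k\|_{L_2}^2+2\|B\|_\infty\tr(B)\|F\|_F^2 .
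\]
Since $\|h\bar a_k\|_{L_2}^2\le4\mu\le6$, the claim follows.
\end{proof}

For $W\in\cH_n$ define the Stein discrepancy
\[
D(W)=\E[e^{if_W}\Xi]-i\,\E[e^{if_W}]\,W^\circ .
\]
It would vanish if $\Xi$ were Gaussian. We do not show that it is small, but that it takes few values.

\begin{lemma}\label{lem:entropy}
For $L\ge1$ and $\delta,\kappa>0$ there is $r_0$ such that, for $r_0\le r\le n$ and every $3$-design, the set
\[
\{D(W):\tr W=0,\ \|W\|_F\le L,\ \|W\|_*\le L\sqrt r\}
\]
contains a $\kappa$-net in Frobenius norm with at most $e^{\delta rn}$ elements.
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $L$ and $\delta$. Put $\tau=L\sqrt r$ and $N=\lfloor\delta r/4\rfloor$. The positive and negative parts of $W$ have the same trace, which is at most $\tau/2$. Adding the same multiple of $I$ to both, we obtain matrices $B_\pm$ with
\[
B_+-B_-=W,\qquad\tr B_\pm=\tau,\qquad B_\pm\succeq\frac{\tau}{2n}I,\qquad\|B_\pm\|_F\le2L .
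\]
Let $\psi_1^\pm,\ldots,\psi_N^\pm$ be independent circular Gaussian vectors with covariances $B_\pm$, and set
\[
\widehat W=\frac1N\sum_{l=1}^N\big(\psi_l^+(\psi_l^+)^*-\psi_l^-(\psi_l^-)^*\big),\qquad c_0=\Big(1+\frac{\mu^2\tau^2}{N^2}\Big)^{-N}.
\]
The number $c_0$ does not depend on $W$, and $c_0\ge1/C$. We claim that
\begin{equation}\label{eq:claim}
\E_\psi\|D(\widehat W)-c_0D(W)\|_F^2\le Cr^{-1/2}.
\end{equation}

\emph{The mean.} Let $p_\pm=f_{B_\pm}$ and $u(p)=e^{-ip}(1-ip/N)^{-N}$. Given $a$, the variables $|a^*\psi_l^\pm|^2$ are exponential with means $p_\pm$. Hence
\[
\phi:=\E_\psi e^{if_{\widehat W}}=e^{if_W}u(p_+)\overline{u(p_-)} .
\]
We have $|u|\le1$ and
\[
|u'(p)|=\frac{|p|}{N}\Big(1+\frac{p^2}{N^2}\Big)^{-(N+1)/2}\le N^{-1/2}.
\]
The variables $p_\pm$ have mean $\mu\tau$ and variance at most $4L^2$, and $c_0=|u(\mu\tau)|^2$. Thus $\phi'=\phi-c_0e^{if_W}$ satisfies $\|\phi'\|_{L_2}\le4LN^{-1/2}$. Now
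\[
\E_\psi D(\widehat W)-c_0D(W)=\E_a[\phi'\Xi]-i\,\E_a[\phi']\,W-i\,\E_\psi\big[\E_a[e^{if_{\widehat W}}]\,(\widehat W-W)^\circ\big].
\]
The first two terms have norm at most $CN^{-1/2}$, using \eqref{eq:bessel}. So does the third, by the Cauchy--Schwarz inequality, because \eqref{eq:wick} gives $\E|\tr(Q(\widehat W-W))|^2\le8L^2\|Q\|_F^2/N$ for all $Q$.

\emph{The variance.} Fix one of the $2N$ Gaussian vectors, say $\psi$ with covariance $B$. Let $\Delta=\pm(\psi\psi^*-B)/N$ be its centered contribution to $\widehat W$. Then $V=\widehat W-\Delta$ is independent of $\psi$. Put
\[
h=e^{if_V}-\E_ae^{if_V},\qquad q=e^{if_\Delta}-1-if_\Delta .
\]
Since $\E_af_\Delta\Xi=\Delta^\circ$,
\[
D(V+\Delta)-D(V)=i\,\E_a[hf_\Delta\Xi]+\E_a[e^{if_V}q\,\Xi]-i\,\E_a[e^{if_V}(e^{if_\Delta}-1)]\,(V+\Delta)^\circ .
\]
We bound the mean square of the norm of each term by $Cr^{-3/2}$.

For the first term, Lemma \ref{lem:third}, applied conditionally on $V$, gives the bound $64L\tau/N^2$.

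For the second term, use \eqref{eq:bessel} and $|q|^2\le|f_\Delta|^3$. By the exponential law of $|a^*\psi|^2$ and \eqref{eq:mom},
\[
\E_\psi\E_a|q|^2\le CN^{-3}\,\E f_B^3\le C\tau^3N^{-3}.
\]

The norm of the third term is at most
\[
\big(|\E_ae^{if_V}f_\Delta|+\|q\|_{L_2(a)}\big)\|V\|_F+\|\Delta\|_+^2 .
\]
We have $\E_ae^{if_V}f_\Delta=\tr(\Delta\,\E_a[e^{if_V}\Xi])+\mu\,\E_a[e^{if_V}]\tr\Delta$. Given $V$, its mean square is at most $CN^{-2}$ by \eqref{eq:bessel} and \eqref{eq:wick}. Finally,
\[
\E\|V\|_F^2\le\E\|\widehat W\|_F^2=\|W\|_F^2+2\tau^2/N\le C,\qquad\E\|\Delta\|_+^4\le C\tau^4N^{-4}.
\]

The Efron--Stein inequality now bounds $\E\|D(\widehat W)-\E D(\widehat W)\|_F^2$ by $2N\cdot Cr^{-3/2}$. This proves \eqref{eq:claim}.

\emph{Counting.} Let $\nu_W$ be the joint law of the $2N$ vectors. Let $\nu_0$ be their law when all covariances equal $\frac\tau nI$. Since $\tr B_\pm=\tau$,
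\[
\mathrm{KL}(\nu_W\|\nu_0)=-N\sum_\pm\log\det(nB_\pm/\tau)\le2Nn\log2 .
\]
Let $E_W$ be the set of tuples of vectors for which $\|c_0^{-1}D(\widehat W)-D(W)\|_F\le\kappa/2$. For large $r$, \eqref{eq:claim} gives $\nu_W(E_W)\ge1/2$. The entropy inequality
\[
\nu_W(E)\log(1/\nu_0(E))\le\mathrm{KL}(\nu_W\|\nu_0)+\log2
\]
then yields $\nu_0(E_W)\ge2^{-4Nn-2}$.

The matrix $c_0^{-1}D(\widehat W)$ is a function of the tuple alone. Hence $E_W$ and $E_{W'}$ are disjoint whenever $\|D(W)-D(W')\|_F>\kappa$. A maximal family of such matrices $D(W)$ is a $\kappa$-net, and it has at most $2^{4Nn+2}\le e^{\delta rn}$ elements for large $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:reg}]
Here $C$ depends only on $L$. Let $\kappa>0$ be small in terms of $L$ and $\zeta$. Let $\mathcal N$ be the net of Lemma \ref{lem:entropy}, with $2L$ in place of $L$ and with a parameter $\delta'$ to be chosen. Its elements have norm at most $1+2L$. Put $s_R=\mu\tr R$, so that $\|R\|_+^2=\|R^\circ\|_F^2+s_R^2$. Let $\mathcal L$ consist of the functionals
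\[
R\mapsto\pm s_R,\qquad R\mapsto\pm\frac{\operatorname{Re}\tr(DR)}{1+2L},\qquad R\mapsto\pm\frac{\operatorname{Im}\tr(DR)}{1+2L}\qquad(D\in\mathcal N).
\]
All of them have norm at most one with respect to $\|\cdot\|_+$.

Given $Z\in\cK_r$, start from $M=0$. Suppose that $\langle S,Z-M\rangle_+>\kappa$, where $S$ either represents an element of $\mathcal L$ or, if $M\neq 0$, equals $\pm M/\|M\|_+$. Then replace $M$ by the point of the convex set $\cK_r$ nearest to $M+\kappa S$. This lowers $\|Z-M\|_+^2$ by at least $\kappa^2$, so the procedure stops after at most $\kappa^{-2}$ steps. Assign $Z$ to the cell of the final $M$. There are at most $(4|\mathcal N|+5)^{\kappa^{-2}}$ possible outcomes. This is at most $e^{\delta rn}$ if $\delta'=\delta\kappa^2/2$ and $r$ is large. The stopping rule gives \eqref{eq:orth} with $\kappa$ in place of $\zeta$.

For $W\in L\cK_r$ consider the linear functional
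\begin{align*}
\Lambda_W(R)&=\E[f_Re^{if_W}]-i\langle R,W\rangle_+\E[e^{if_W}]\\
&=e^{is_W}\Big(\tr(D(W^\circ)R)+s_R(1-is_W)\,\E[e^{if_{W^\circ}}]\Big).
\end{align*}
The matrix $D(W^\circ)$ is within $\kappa$ of $\mathcal N$. By the stopping rule, $|\Lambda_W(Z-M)|\le C\kappa$ for all $Z\in\mathcal C_M$.

Now put $\vartheta=\sum_l\theta_l$ and $R=\sum_l\theta_l(Z_l-M)$. For $t\in[0,1]$, the matrix $W_t=\vartheta M+tR$ lies in $L\cK_r$. The function $\chi(t)=\E e^{if_{W_t}}$ satisfies
\[
\chi'(t)+t\|R\|_+^2\chi(t)=i\Lambda_{W_t}(R)-\vartheta\langle R,M\rangle_+\chi(t).
\]
The right side has modulus at most $C\kappa$. Integrating, we get $|\chi(1)-e^{-\|R\|_+^2/2}\chi(0)|\le C\kappa$, which is \eqref{eq:char} for small $\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Write $\Psi(\cB,T)=\inf_{Z\in T}\|\cB(Z)\|_{\ell_2}^2$. We begin with finite sets.

\begin{lemma}\label{lem:finite}
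For $\eps\in(0,1)$, $K\ge3$ and $L\ge1$ there is $r_0$ such that the following holds for $r_0\le r\le n$ and every $3$-design satisfying \eqref{eq:M}. If $T\subseteq\cK_r$ is finite and nonempty and $\max\{rn,\log|T|\}\le Lm$, then
\[
|\E\Psi(\cA,T)-\E\Psi(\cG,T)|\le\eps m .
\]
\end{lemma}

\begin{proof}
It suffices to obtain the bound $C\eps m$ with an absolute constant $C$. We apply Theorem \ref{th:reg} with parameters $(L',\delta,\zeta)$ that depend only on $\eps,K,L$.

\emph{Reduction to one cell.} For $\cB=\cA$ and for $\cB=\cG$, Lemma \ref{lem:conc} gives
\[
0\le\min_M\E\Psi(\cB,T\cap\mathcal C_M)-\E\Psi(\cB,T)\le\sqrt{2Km\log|\mathcal M|}\le m\sqrt{2KL\delta},
\]
where the minimum is over the cells that meet $T$. We choose $\delta=\eps^2/(2KL)$ and may then assume $T\subseteq\mathcal C_M$. Take $\cG$ independent of $\cA$, and define
\[
\mathcal Y(Z)=\cA(M)+\cG(Z-M).
\]
The rows of $\cA$ and $\mathcal Y$ are independent copies of $x_Z=f_Z$ and $y_Z=f_M+\gamma(Z-M)$, respectively. Both have fourth moments at most $K'=8(K+48)$.

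\emph{From $\cA$ to $\mathcal Y$.} Let $\beta=L/\eps$. The soft minimum
\[
-\beta^{-1}\log\sum_{Z\in T}\exp\big(-\beta\|\cB(Z)\|_{\ell_2}^2\big)
\]
differs from $\Psi(\cB,T)$ by at most $\eps m$. We exchange the rows one at a time. Conditionally on the other rows, one exchange changes the expected soft minimum by $\beta^{-1}(\E\log U_x-\E\log U_y)$. Here
\[
U_x=\int e^{-\beta x_Z^2}\,d\nu(Z)\in(0,1]
\]
for some probability measure $\nu$ on $T$, and $U_y$ is defined in the same way.

By Jensen's inequality, $\E(\log U_x)^2\le\beta^2K'$, and likewise for $U_y$. Replacing $\log u$ by $\max\{\log u,-\beta K'/\eps\}$ therefore changes each expectation by at most $\eps\beta$. This continuous function is within $\eps\beta$ of a fixed polynomial on $[0,1]$. It remains to compare finitely many moments of $U_x$ and $U_y$.

If $\theta\in\R^k$ has independent $N(0,2\beta)$ entries, then
\[
\E U_x^k=\int\E_\theta\E\exp\Big(i\sum_l\theta_lx_{Z_l}\Big)\,d\nu^{\otimes k}(Z_1,\ldots,Z_k),
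\]
and likewise for $U_y$. By \eqref{eq:char},
\[
|\E U_x^k-\E U_y^k|\le\zeta+2\,\Prob(\|\theta\|_{\ell_1}>L').
\]
For large $L'$ and small $\zeta$, each exchange thus costs at most $5\eps$, uniformly in $\nu$. Hence $|\E\Psi(\cA,T)-\E\Psi(\mathcal Y,T)|\le7\eps m$.

\emph{From $\mathcal Y$ to $\cG$.} If $M=0$, the two maps coincide. Otherwise \eqref{eq:orth} allows us to write
\[
Z-M=R_Z+\alpha_ZM/\|M\|_+,\qquad\langle R_Z,M\rangle_+=0,\quad|\alpha_Z|\le\zeta .
\]
For $v\in\R^m$ put $\Gamma(v)=\min_{Z\in T}\|v+\cG(R_Z)\|_{\ell_2}$. In $L_2$, the variables $\Psi(\mathcal Y,T)^{1/2}$ and $\Psi(\cG,T)^{1/2}$ are within $\zeta\sqrt m$ of $\Gamma(\cA(M))$ and $\Gamma(\cG(M))$, respectively.

Both $\cA(M)$ and $\cG(M)$ are independent of the family $(\cG(R_Z))_Z$, whose law is invariant under rotations of $\R^m$. In either case we may therefore replace the argument $v$ by $\|v\|_{\ell_2}e_1$ without changing the law of $\Gamma(v)$. The function $\Gamma$ is $1$-Lipschitz, and for both choices of $v$,
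\[
\E\big(\|v\|_{\ell_2}-\sqrt m\|M\|_+\big)^2\le\E\big|\|v\|_{\ell_2}^2-m\|M\|_+^2\big|\le\sqrt{Km}.
\]
Consequently,
\[
\big|(\E\Psi(\mathcal Y,T))^{1/2}-(\E\Psi(\cG,T))^{1/2}\big|\le2\zeta\sqrt m+2(Km)^{1/4}.
\]
Since $\E\Psi(\cG,T)\le m$ and $m\ge r_0^2/L$, the lemma follows.
\end{proof}

Rank-one measurements can take very large values on individual matrices. We therefore discretize in $\ell_1$ instead of $\ell_2$. For a linear map $\cB\colon\cH_n\to\R^m$ put
\[
H(\cB)=\sup_{Y\in\cK_r}\|\cB(Y)\|_{\ell_1}/m .
\]

\begin{lemma}\label{lem:net}
Let $\cD$ have order $r$, let $T=\{Z\in\cD:\|Z\|_+=1\}$, and let $0<\zeta\le1/4$. There is a set $T'\subseteq T$ with $\log|T'|\le C(\zeta)rn$ and the following property. For every linear map $\cB$ and every $Z\in T$, some $Z'\in T'$ satisfies
\[
\|\cB(Z-Z')\|_{\ell_1}\le C_0\,\zeta H(\cB)\,m,
\]
where $C_0$ is an absolute constant.
\end{lemma}

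\begin{proof}
Let $T'$ be a maximal $\zeta^2$-separated set, with respect to $\|\cdot\|_+$, among the elements of $T$ of rank at most $5r/\zeta^2$. Its cardinality is bounded as claimed by the usual covering estimate for low-rank matrices \cite{CP}, combined with a discretization of $\tr Z\in[-1,1]$.

Write $H=H(\cB)$, decompose $Z=Y+P-Q$ as in the definition of order $r$, and let $N=\lceil r/\zeta^2\rceil$. If $P=\sum_k\lambda_ku_ku_k^*$ is a spectral decomposition, let $\psi=\sum_k\epsilon_k\sqrt{\lambda_k}u_k$ with independent random signs $\epsilon_k$. Let $\widehat P$ be the average of $N$ independent copies of $\psi\psi^*$, and define $\widehat Q$ independently in the same way. Traces are preserved and ranges do not grow. Hence $\widehat Z=Y+\widehat P-\widehat Q$ lies in $\cD$. It has rank at most $5r/\zeta^2$, and
\[
\E\|\widehat Z-Z\|_+^2\le\big((\tr P)^2+(\tr Q)^2\big)/N\le\zeta^2 .
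\]

Each entry of $\cB(\psi\psi^*)$ is a polynomial of degree two in the signs. By Bonami's inequality \cite[Chapter 9]{OD}, its $L_2$ norm is at most $9$ times its $L_1$ norm. Since $\psi\psi^*\in\sqrt2\,\tr(P)\,\cK_r$,
\[
\E\|\cB(\widehat P-P)\|_{\ell_1}\le9N^{-1/2}\,\E\|\cB(\psi\psi^*)\|_{\ell_1}\le13N^{-1/2}\tr(P)\,Hm .
\]
The same bound holds for $Q$. By Markov's inequality, some realization satisfies both
\[
\|\widehat Z-Z\|_+\le2\zeta\qquad\text{and}\qquad\|\cB(\widehat Z-Z)\|_{\ell_1}\le26\zeta Hm .
\]

Let $\lambda=\|\widehat Z\|_+$, and choose $Z'\in T'$ within $\zeta^2$ of $\widehat Z/\lambda$. The difference $\widehat Z/\lambda-Z'$ has rank at most $10r/\zeta^2$, so it lies in $4\zeta\cK_r$. So does $Z-Z/\lambda$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $T$ and $T'$ be as in Lemma \ref{lem:net}, with $\zeta=\xi^3$ for a small $\xi>0$. Note that $T\subseteq\cK_r$ and $m\,\sigma(\cB,\cD)^2=\Psi(\cB,T)$. The concentration statements follow from Lemma \ref{lem:conc}.

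Let $\cB$ be $\cA$ or $\cG$, and let $\Omega=\{C_0H(\cB)\le1/\xi\}$. If $r\ge4/\eps$, Lemma \ref{lem:H} gives $\Prob(\Omega^c)\le C\xi\eps^{-1/2}$. On $\Omega$, every $Z\in T$ has a partner $Z'\in T'$ such that at most $\xi m$ entries of $\cB(Z-Z')$ exceed $\xi$ in modulus.

Let $\cB_J$ denote $\cB$ with the rows in $J$ deleted, and put
\[
\Phi=\min_{|J|\le\xi m}\Psi(\cB_J,T').
\]
On $\Omega$ we have $\Psi(\cB,T)^{1/2}\ge\Phi^{1/2}-\xi\sqrt m$. Since $\E\Phi\le m$ and $\E\Phi^2\le Km^2$, this gives
\[
\E\Psi(\cB,T)\ge\E\Phi-2\xi m-m\sqrt{K\,\Prob(\Omega^c)} .
\]
There are at most $(e/\xi)^{\xi m}$ sets $J$. By Lemma \ref{lem:conc},
\[
\E\Phi\ge\E\Psi(\cB,T')-\xi m-m\sqrt{2K\xi\log(e/\xi)} .
\]
We can therefore fix $\xi=\xi(\eps,K)$ such that, for both operators,
\[
0\le\E\Psi(\cB,T')-\E\Psi(\cB,T)\le\eps m/3 .
\]
As $\max\{rn,\log|T'|\}\le L(\eps,K)\,m$, Lemma \ref{lem:finite} gives $|\E\Psi(\cA,T')-\E\Psi(\cG,T')|\le\eps m/3$ for large $r$. This proves the theorem.
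\end{proof}

\subsection{Proof of Corollaries \ref{cor:gordon} and \ref{cor:nnm}}\label{sec:cor}

We use two Gaussian results in the Euclidean space $(\cH_n,\|\cdot\|_+)$, which has dimension $n^2$. Gordon's inequality \cite{Gordon} states that
\begin{equation}\label{eq:gordon}
\sqrt m\,\E\,\sigma(\cG,\cD)\ge\sqrt{m-1}-\omega(\cD).
\end{equation}
If $\cD$ is closed and convex and $m\le\omega(\cD)^2-sn$ with $s>0$, then \cite[Theorem I and Proposition 10.2]{ALMT} gives
\begin{equation}\label{eq:almt}
\Prob(\ker\cG\text{ contains a nonzero element of }\cD)\ge1-4e^{-s^2/8}.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:gordon}]
Apply Theorem \ref{th:main} with a sufficiently small accuracy parameter. Part (i) follows from \eqref{eq:gordon} and the lower tail bound. For (ii), note that $\E\,\sigma(\cG,\cD)^4\le3$. Then \eqref{eq:almt} with $s=\eps r$ gives $\E\,\sigma(\cG,\cD)^2\le(12e^{-\eps^2r^2/8})^{1/2}$. Thus $\E\,\sigma(\cA,\cD)^2\le\eps^3$ for large $r$, and Markov's inequality applies.
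\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nnm}]
For $L\ge1$ we have $\cK_{Lr}\subseteq\sqrt L\,\cK_r$. We may thus apply Corollary \ref{cor:gordon} to cones of order $\min\{Lr,n\}$, with $L^2K$ in place of $K$. We also use $(\E\|G\|_\infty^2)^{1/2}\le2\sqrt n+C$ and $1-(1+\eps)^{-1/2}\ge0.29\eps$.

(i) Let $\cD=\{Z:\|Z_r\|_F\ge\rho\|Z_c\|_*/\sqrt r\}$. Its elements satisfy $\|Z\|_*\le(1+\rho^{-1})\sqrt r\|Z\|_F$. Take $Y=Z_r$, and let $P,Q$ be the positive and negative parts of $Z_c$. Replacing $P,Q$ by $P',Q'$ cannot decrease $\|Z_r\|_F$ or increase $\|Z_c\|_*$. Hence $\cD$ has order $(1+\rho^{-1})^2r$, and
\[
\omega(\cD)\le(1+\rho^{-1})\sqrt r\,(2\sqrt n+C)+1 .
\]
By Corollary \ref{cor:gordon}, $\sigma(\cA,\cD)\ge\eps/4$ with the stated probability. On this event every $Z\in\cH_n$ satisfies
\[
\|Z_r\|_F\le\frac{\rho}{\sqrt r}\|Z_c\|_*+\tau\|\cA(Z)\|_{\ell_2},\qquad\tau=\frac{4}{\eps\sqrt m}.
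\]
This is the Frobenius-robust rank null space property. By \cite[Theorem 3.1 and Remark 3.2]{KKRT}, it implies
\[
\|X-X^\#\|_F\le\frac{2(1+\rho)^2}{(1-\rho)\sqrt r}\|X_c\|_*+\frac{2\tau(3+\rho)}{1-\rho}\eta .
\]

(ii) Let $S=\operatorname{sgn}X$, and let $Z_\perp$ be the compression of $Z$ to $\ker X$. The directional derivative of the nuclear norm at $X$ is $\tr(SZ)+\|Z_\perp\|_*$. So $\|X'\|_*\le\|X\|_*$ implies that $X'-X$ lies in the closed convex cone
\[
\cD(X)=\{Z:\tr(SZ)+\|Z_\perp\|_*\le0\}.
\]
Its elements satisfy $\|Z_\perp\|_*\le\sqrt r\|Z\|_F$, and $Y=Z-Z_\perp$ has rank at most $2r$. Splitting $Z_\perp$ into its positive and negative parts shows that $\cD(X)$ has order $6r$. The same holds for $\cD_0(X)=\{Z\in\cD(X):\tr Z=0\}$.

For $Z\in\cD(X)$ we have $\tr(GZ)\le\tr\big((G-G_\perp-\|G_\perp\|_\infty S)Z\big)$. Since $G-G_\perp$ and $G_\perp$ are independent,
\[
\omega(\cD(X))\le\big(2rn+r\,\E\|G_\perp\|_\infty^2\big)^{1/2}+1\le\sqrt{6rn}\,(1+Cn^{-1/2}).
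\]
Corollary \ref{cor:gordon}(i) now gives the claim.

(iii) We first show that for every $\zeta\in(0,1)$,
\begin{equation}\label{eq:width}
\omega(\cD_0(X))^2\ge(6-C\zeta)rn
\end{equation}
if $n$ is large and $r/n$ is small in terms of $\zeta$. By the semicircle law, there is $\kappa=\kappa(\zeta)>0$ such that, with probability tending to one, $G_\perp$ has at least $\kappa n$ eigenvalues above $(2-\zeta)\sqrt n$ and at least $\kappa n$ below $-(2-\zeta)\sqrt n$. Let $P,Q$ be the two corresponding spectral projections. Scale them so that their traces equal the numbers of positive and negative eigenvalues of $X$, respectively. Let $G'$ consist of the two off-diagonal blocks of $G$ with respect to $\ker X$ and its orthogonal complement. Then
\[
Z=G'+2\sqrt n\,(P-Q-S)\in\cD_0(X),
\]
and
\begin{align*}
\|Z\|_+^2&\le\|G'\|_F^2+4rn\big(1+r/(\kappa n)\big),\\
\gamma(Z)&\ge\|G'\|_F^2+2(2-\zeta)rn-2\sqrt n\,\tr(GS).
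\end{align*}
Here $\|G'\|_F^2$ is a $\chi^2$ variable with $2r(n-r)$ degrees of freedom, and $\tr(GS)$ has variance $r$. So $\gamma(Z)/\|Z\|_+\ge\sqrt{(6-C\zeta)rn}$ with probability at least $1/2$. The supremum that defines $\omega$ is a $1$-Lipschitz function of a standard Gaussian vector, so its mean is within a constant of its median. This proves \eqref{eq:width}.

Corollary \ref{cor:gordon}(ii) now gives $\sigma(\cA,\cD_0(X))\le\eps/2$ with probability at least $1-\eps$. It remains to see that the convex cone
\[
\cD_1(X)=\{t(X'-X):t>0,\ \tr X'=\tr X,\ \|X'\|_*\le\|X\|_*\}
\]
is dense in $\cD_0(X)$. If $X$ is indefinite, there is a traceless direction with negative directional derivative. Adding a small multiple of it moves any element of $\cD_0(X)$ into $\cD_1(X)$. If $X\succeq0$, then $\cD_0(X)=\{Z:\tr Z=0,\ Z_\perp\succeq0\}$. The elements with $Z_\perp\succ0$ are dense in this cone and satisfy $X+tZ\succeq0$ for small $t>0$. The case $X\preceq0$ is symmetric.
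\end{proof}

\subsection{Proof of Theorem \ref{th:stab}}

Write $\C^n=\C^r\otimes\C^{n/r}$ and $U=\C^r\otimes e_1$. Let $\mathcal S$ be the group of the $n/r$ matrices $I\otimes g'$, where $g'$ is a tensor product of factors $I_2$ and $\operatorname{diag}(1,-1)$. The average of $\mathcal S$ is the projection onto $U$.

Let $w$ be a uniformly random stabilizer state and $g\ne I$ a Pauli matrix. We use two standard facts. First, $w^*gw\in\{0,1,-1\}$, and each nonzero value has probability $1/(2(n+1))$. Second, conditionally on $gw=-w$, the vector $w$ is a uniformly random stabilizer state of that eigenspace, which has dimension $n/2$.

(i) Let $Z_0=r^{-1/2}g_0\otimes e_1e_1^*$ for a Pauli matrix $g_0\ne I$ on $\C^r$. Then $\tr Z_0=0$, $\|Z_0\|_F=1$ and $\|Z_0\|_\infty=r^{-1/2}$. Since $\sqrt r\,Z_0$ is an average of Pauli matrices other than $I$, we have $\E|f_{Z_0}|\le r^{-1/2}$; compare \cite[Theorem 2]{KZG2}. Put $\kappa=\eps^2/200$, $\alpha=\kappa/4$ and
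\[
\cD=\{tZ_0+R:t\ge0,\ \|R\|_*\le\kappa\sqrt r\,t\}.
\]
This cone is closed and convex. Pairing with $Z_0$ shows $\|tZ_0+R\|_F\ge t/2$. Hence $\cD$ has order $9r$, and
\[
\omega(\cD)\le3+2\kappa\sqrt r\,\E\|G\|_\infty\le5\kappa\sqrt{rn}
\]
for large $n$. By \eqref{eq:gordon}, $\liminf\E\,\sigma(\cG,\cD)\ge1-10\sqrt\kappa\ge1-\eps$.

For the stabilizer measurements, let $y_j=a_j^*Z_0a_j$, $\Xi_j=a_ja_j^*-\mu I$ and
\[
R=-\frac1{n^2-1}\sum_{j=1}^my_j\Xi_j .
\]
We have $\|\Xi_j\|_*=2(n-1)\mu$, so $\|R\|_*\le\frac2n\sum_j|y_j|$. The right side has mean at most $\kappa\sqrt r/2$ and variance at most $r/n$. Thus $Z_0+R\in\cD$ with probability tending to one.

Since $\|\Xi_j\|_F^2=n^2-1$, the $j$-th summand of $R$ cancels $y_j$ in the $j$-th measurement of $Z_0+R$. The remaining summands are independent of $a_j$. By isotropy,
\[
\E\big(a_j^*(Z_0+R)a_j\big)^2=\frac{\E\|\sum_{l\ne j}y_l\Xi_l\|_F^2}{(n^2-1)^2}\le\frac{m}{n^2-1}+\frac{m^2}{(n^2-1)^2}\longrightarrow0 .
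\]
Hence $\sigma(\cA,\cD)\to0$ in probability.

(ii) We show that the samples orthogonal to $U$ span $U^\perp$. Reveal the samples one at a time. Let $F$ be the orthogonal complement in $U^\perp$ of those found so far that lie in $U^\perp$. Let $\Pi_F$ be the projection onto $F$, and suppose $d=\dim F\ge1$. The next sample $w$ lowers $d$ if $\Pi_Fw\ne0$ and $gw=-w$ for some $g\in\mathcal S$.

Put $d_g=\tr(\Pi_F(I-g))/2\in[0,d]$. By the second moment method and the $2$-design property on the eigenspace, for $g\ne I$,
\[
\Prob(\Pi_Fw\ne0\mid gw=-w)\ge d_g/(d_g+1).
\]
For distinct $g,g'\in\mathcal S$, the probability that $gw=g'w=-w$ is at most $1/(2n^2)$. By Bonferroni's inequality, $d$ drops with probability at least
\begin{equation}\label{eq:drop}
\frac{n}{2r(n+1)}\cdot\frac1{|\mathcal S|}\sum_{g\in\mathcal S}\frac{d_g}{d_g+1}-\frac1{4r^2}.
\end{equation}

Let $\Pi_x$ be the projections onto the joint eigenspaces of $\mathcal S$, each of rank $r$. For uniform $g\in\mathcal S$, orthogonality of characters shows that $d_g$ has mean $d/2$ and variance
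\[
\tfrac14\sum_x\big(\tr(\Pi_x\Pi_F)\big)^2\le rd/4 .
\]
For large $r$, \eqref{eq:drop} is therefore at least $1/(10r)$ for all $d\ge1$. It is at least $(1-o(1))/(2r)$ for $d\ge\sqrt n$, because $r=o(\sqrt n)$. So the time until $d=0$ is stochastically dominated by a sum of independent geometric variables with total mean $(2+o(1))rn$ and variance $O(r^2n)$. With probability tending to one, it is at most $m$.

On this event, suppose that $X\succeq0$ has range in $U$ and that $X'\succeq0$ has the same measurements. Then $X'$ annihilates all samples in $U^\perp$, so its range also lies in $U$. By the small ball estimate of \cite{Gilles}, every $3$-design satisfies $\Prob(f_Z\ne0)\ge c/r$ for all nonzero $Z$ of rank at most $r$. The Hermitian matrices with range in $U$ form a space of dimension $r^2$. The expected number of samples until $\cA$ is injective on this space is thus $O(r^3)=o(rn)$. This proves the first assertion.

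For the second assertion, recall that $\cD_1(X)$ is convex and dense in $\cD_0(X)$. By \eqref{eq:width}, it contains a finitely generated cone of squared width at least $(6-\eps/2)rn$. By \eqref{eq:almt}, $\ker\cG$ meets this cone nontrivially with probability tending to one. The resulting matrix $X'\ne X$ satisfies $\|X'\|_*\le\tr X'$, so $X'\succeq0$. \qed

\appendix
\section{}

\subsection{Concentration of the minimum}

\begin{lemma}\label{lem:conc}
Assume \eqref{eq:M} with $K\ge3$, and let $\cB$ be $\cA$ or $\cG$. For nonempty $T\subseteq\cK_r$, the variable $\Psi=\Psi(\cB,T)$ satisfies
\[
\operatorname{Var}\Psi\le Km,\qquad\E e^{-\theta(\Psi-\E\Psi)}\le e^{K\theta^2m/2}\quad(\theta\ge0).
\]
Deleting one row lowers $\E\Psi$ by at most $1$. If $\Psi_1,\ldots,\Psi_N$ are variables of this form, possibly with some rows deleted, then
\[
\E\min_l\Psi_l\ge\min_l\E\Psi_l-\sqrt{2Km\log N}.
\]
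\end{lemma}

\begin{proof}
By approximation we may assume that $T$ is finite. Let $\Psi^{(j)}$ be the minimum without row $j$, attained at $Z^{(j)}$. Then
\[
0\le\Psi-\Psi^{(j)}\le\cB(Z^{(j)})_j^2,
\]
and $Z^{(j)}$ is independent of row $j$. This gives the statement about deleting a row.

Let $\E_j$ denote conditional expectation given the first $j$ rows, and put $Y_j=\E_j(\Psi-\Psi^{(j)})$. The martingale differences of $\Psi$ are $Y_j-\E_{j-1}Y_j$, where $Y_j\ge0$ and $\E_{j-1}Y_j^2\le K$. This bounds the variance. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
\[
\E_{j-1}e^{-\theta(Y_j-\E_{j-1}Y_j)}\le e^{K\theta^2/2},
\]
and the exponential bound follows. The last claim is the usual maximal inequality derived from this bound.
\end{proof}

\subsection{An upper bound in $\ell_1$}

We use a special case of a theorem of Tikhomirov \cite{Tik}; it is also the tool that removes the logarithm in \cite{HL}. Let $x\in\R^d$ be centered and isotropic, with $\|x\|_{\ell_2}^2=d$ and $\E\langle x,y\rangle^6\le B$ for all unit vectors $y$. For $m\ge2d$ independent copies, with probability at least $1-1/d$,
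\[
\Big\|\frac1m\sum_jx_jx_j^T-I\Big\|_\infty\le C(B)\sqrt{d/m}.
\]

\begin{lemma}\label{lem:H}
For every $3$-design and $m\ge4n$, both $\E H(\cA)$ and $\E H(\cG)$ are at most $1+C\sqrt{rn/m}$.
\end{lemma}

\begin{proof}
Write the rows as $Z\mapsto\tr(B_jZ)$, and let $\epsilon_j$ be independent random signs. Symmetrization and contraction give
\[
\E H\le1+\frac{2\sqrt r}{m}\,\E\Big\|\sum_j\epsilon_jB_j\Big\|_\infty .
\]
For $\cG$, the last expectation is at most $C\sqrt{mn}$. For $\cA$, it is at most $2\E\|\sum_j\Xi_j\|_\infty+\mu\sqrt m$, where $\Xi_j=a_ja_j^*-\mu I$.

Multiply $\sqrt{2/\mu}\,a$ by an independent uniform phase and regard it as a vector in $\R^{2n}$. By \eqref{eq:mom}, this vector meets the assumptions above with an absolute constant $B$. Hence $\|\sum_j\Xi_j\|_\infty\le C\sqrt{mn}$ outside an event of probability at most $1/(2n)$. Since $\E\|\sum_j\Xi_j\|_F^2\le mn^2$, that event contributes at most $\sqrt{mn}$ to the expectation.
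\end{proof}

\subsection{Fourth moments of Clifford orbits}\label{app:cliff}

Let $w$ be uniform on the Clifford orbit of a unit vector $z\in\C^n$, $n=2^k$. With $g$ ranging over the $n^2$ Pauli matrices, put
\[
\alpha=n^{-2}\sum_g(z^*gz)^4,\qquad\beta=\frac{4(1-\alpha)}{(n+4)(n-1)}\le\frac4{n^2},\qquad Q=n^{-2}\sum_gg^{\otimes4}.
\]
By \cite[Theorem 3]{KZG2}, $Q$ is a projection that commutes with $P_{\sym^4}$, and
\[
\E(ww^*)^{\otimes4}=\frac{6}{(n+1)(n+2)}\big((\alpha-\beta)P_{\sym^4}Q+\beta P_{\sym^4}\big).
\]
For $Z\in\cK_r$ we have $|\tr(P_{\sym^4}Z^{\otimes4})|\le1$ and
\[
|\tr(P_{\sym^4}QZ^{\otimes4})|\le\tr(Q|Z|^{\otimes4})=n^{-2}\sum_g\big(\tr(g|Z|)\big)^4\le\frac{\|Z\|_*^2\|Z\|_F^2}{n}\le\frac rn .
\]
Hence \eqref{eq:M} holds with $K=48+6rn\alpha$ for $r\le n$. For the tensor power of the qubit state with Bloch vector $(1,1,1)/\sqrt3$, we have $n\alpha=(2/3)^k$.

\begin{thebibliography}{99}

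\bibitem{ASH} E.~Abbasi, F.~Salehi and B.~Hassibi, Universality in learning from linear measurements, arXiv:1906.08396, 2019.

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B.~McCoy and J.~A.~Tropp, Living on the edge: phase transitions in convex programs with random data, \emph{Inf. Inference} 3 (2014).

\bibitem{CP} E.~J.~Cand\`es and Y.~Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, \emph{IEEE Trans. Inform. Theory} 57 (2011).

\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A.~Parrilo and A.~S.~Willsky, The convex geometry of linear inverse problems, \emph{Found. Comput. Math.} 12 (2012).

\bibitem{FK} A.~Frieze and R.~Kannan, Quick approximation to matrices and applications, \emph{Combinatorica} 19 (1999).

\bibitem{Gilles} T.~Gilles, Stable low-rank matrix recovery from 3-designs, arXiv:2512.11642, 2025.

\bibitem{Gordon} Y.~Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988.

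\bibitem{GKK} D.~Gross, F.~Krahmer and R.~Kueng, A partial derandomization of PhaseLift using spherical designs, \emph{J. Fourier Anal. Appl.} 21 (2015).

\bibitem{HL} G.~Huang and S.~Li, Low-rank matrix recovery via heavy-tailed quadratic sampling, arXiv:2607.08671, 2026.

\bibitem{KKRT} M.~Kabanava, R.~Kueng, H.~Rauhut and U.~Terstiege, Stable low-rank matrix recovery via null space properties, \emph{Inf. Inference} 5 (2016).

\bibitem{KRT} R.~Kueng, H.~Rauhut and U.~Terstiege, Low rank matrix recovery from rank one measurements, \emph{Appl. Comput. Harmon. Anal.} 42 (2017).

\bibitem{KZG1} R.~Kueng, H.~Zhu and D.~Gross, Low rank matrix recovery from Clifford orbits, arXiv:1610.08070, 2016.

\bibitem{KZG2} R.~Kueng, H.~Zhu and D.~Gross, Distinguishing quantum states using Clifford orbits, arXiv:1609.08595, 2016.

\bibitem{MS} A.~Montanari and B.~Saeed, Universality of empirical risk minimization, in \emph{Conference on Learning Theory}, 2022.

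\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{Oliveira} R.~I.~Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, \emph{Probab. Theory Related Fields} 166 (2016).

\bibitem{OH} S.~Oymak and B.~Hassibi, New null space results and recovery thresholds for matrix rank minimization, arXiv:1011.6326, 2010.

\bibitem{OT} S.~Oymak and J.~A.~Tropp, Universality laws for randomized dimension reduction, with applications, \emph{Inf. Inference} 7 (2018).

\bibitem{Tik} K.~Tikhomirov, Sample covariance matrices of heavy-tailed distributions, \emph{Int. Math. Res. Not.} (2018).

\bibitem{TTV} L.~Trevisan, M.~Tulsiani and S.~Vadhan, Regularity, boosting, and efficiently simulating every high-entropy distribution, in \emph{IEEE Conference on Computational Complexity}, 2009.

\bibitem{Webb} Z.~Webb, The Clifford group forms a unitary 3-design, \emph{Quantum Inf. Comput.} 16 (2016).

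\bibitem{Wen} G.~G.~Wen, H.~Hu, Y.~M.~Lu, Z.~Fan and T.~Misiakiewicz, When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling, arXiv:2512.03325, 2025.

\bibitem{Zhu} H.~Zhu, Multiqubit Clifford groups are unitary 3-designs, \emph{Phys. Rev. A} 96 (2017).

\end{thebibliography}

\end{document}
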